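# A sharp square-root law for the input-to-state stability gain of the heat equation on polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillebrecht and Unger estimate input-to-state stability (ISS) gains of parabolic systems through a fractional power norm of order $\alpha>0$ of the control operator. We determine how far this approach can be improved for the planar heat equation with states in $L^2(\Omega)$ and Dirichlet inputs in $L^\infty(0,\infty;L^2(\partial\Omega))$. At the endpoint $\alpha=0$, the norm is the gain of the stationary problem. We prove that the supremum of the squared ratio of the optimal ISS gain to this static gain, over all simple polygons with $m$ reentrant corners, lies between $m$ and $m+7$. No condition on angles or side lengths is needed. The same construction yields hexagons on which every fractional power bound valid for all self-adjoint systems overestimates the gain by an arbitrarily large factor. It also yields a rectifiable Jordan domain on which the harmonic extension is compact but ISS fails.

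## 1. Introduction

An input-to-state stability (ISS) estimate [Son89] bounds the state of a system in terms of its initial value and its input. If the estimate is to turn a boundary residual into an error bound, the size of the gain matters, and it is needed on domains where no explicit solution is available. For this purpose, Hillebrecht and Unger [HU26] compute gains from finite-dimensional approximations.

We consider the model problem
$$
\begin{cases}
\dot x=\Delta x&\text{in }(0,\infty)\times\Omega,\\
x=u&\text{on }(0,\infty)\times\partial\Omega,\\
x(0)=x_0&\text{in }\Omega,
\end{cases}\tag{1.1}
$$
on a bounded domain $\Omega\subset\mathbb R^2$, with $X=L^2(\Omega)$ and $U=L^2(\partial\Omega)$. Let $L=-\Delta$ be the Dirichlet Laplacian, $\omega$ its first eigenvalue, and $D\colon U\to X$ the harmonic extension. The *optimal gain* is the least constant $G$ in
$$
\|x(t)\|_X\le e^{-\omega t}\|x_0\|_X+G\,\|u\|_{L^\infty(0,t;U)}.\tag{1.2}
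$$
Following [Sch20, Prop. 2.13], the gain in [HU26, Thm. 3.7] comes from a bound of the form
$$
G\le\kappa\,\|L^\alpha D\|,\qquad 0<\alpha<1,\tag{1.3}
$$
where $\kappa$ depends on $\alpha$ and on semigroup and resolvent bounds. One would like to take $\alpha=0$. The *static gain* $G_0=\|D\|$ is a lower bound for $G$, so the resulting estimate would be two-sided. It would also involve only the stationary problem.

For one-dimensional equations with a scalar input, gains can indeed be read off from steady states [KK16]. Jacob, Schwenninger, and Zwart [JSZ19, Thm. 1] proved that $\alpha=0$ suffices for ISS when $\dim U<\infty$ and the semigroup is exponentially stable, analytic, and contractive on a Hilbert space. For $\dim U=\infty$ this fails in the abstract example $U=X$, $D=I$, by Baillon's theorem [Bai80, JSW22]. Recent work characterizes $L^\infty$-admissibility for diagonal systems with scalar input [JPPRS26] and identifies ISS with integral ISS [APS26]. These results do not compare $G$ with $G_0$ for (1.1). The closest quantitative analogue we know is the comparison of peak and RMS gains by Boyd and Doyle [BD87], whose factor grows with the dimension of the state space.

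For (1.1), we show that the number of reentrant corners takes the place of the dimension.

1. Every simple polygon with $m$ reentrant corners satisfies $G_0\le G\le\sqrt{m+7}\,G_0$ (Theorem 3.6).
2. For every $m\ge1$, there are such polygons with $G/G_0$ larger than any prescribed number below $\sqrt m$ (Theorem 4.4). Thus both the square root and its leading constant are sharp.
3. No choice of $\alpha$, and of a constant $\kappa(\alpha,\omega)$ valid for all self-adjoint systems, makes (1.3) accurate within a bounded factor on all hexagons (Theorem 5.1). On rectifiable Jordan domains, compactness of $D$ is not sufficient for ISS, and boundedness of $L^\alpha D$ for some $\alpha>0$ is not necessary (Theorem 5.2).

**Organization of the manuscript.** Section 2 collects the quoted results and states the two problems we address. The upper bound is proved in Section 3 and the matching examples are built in Section 4. Section 5 applies them to (1.3), and Section 6 discusses what remains open.

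**Notation.** Unmarked norms are $L^2$ norms, Euclidean norms, or operator norms. The singular values of a compact operator are $\sigma_1\ge\sigma_2\ge\dots$, the unit vectors are $\mathbf e_k$, and $\nu$ is the outer normal. The letters $c,C$ denote positive absolute constants that may change between occurrences. Scalars are real. The results carry over to complex scalars, since Lemma 3.1 holds over both fields and complexification preserves operator norms.

## 2. Preliminaries and problem statements

We first define the gains for general self-adjoint systems and then recall the facts about polygons that we need.

### 2.1. Self-adjoint control systems

Let $X,U$ be Hilbert spaces, let $L$ be self-adjoint on $X$ with $\omega=\min\sigma(L)>0$, and let $D\colon U\to X$ be bounded. Put $S(t)=e^{-tL}$. In the notation of [HU26], we consider the system with $\mathcal A=-L$ and $\mathcal B=-\mathcal A_{-1}D$. Its mild solution is
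$$
x(t;x_0,u)=S(t)x_0+\int_0^tLS(s)D\,u(t-s)\,ds,
$$
where the integral is taken in $X_{-1}$, the dual of $\operatorname{dom}L$.

**Definition 2.1.** With the convention $\|x\|=\infty$ for $x\notin X$, the *optimal gain* and the *static gain* are
$$
G=\sup\{\|x(t;0,u)\|:t>0,\ \|u\|_{L^\infty(0,\infty;U)}\le1\},\qquad G_0=\|D\|.
$$

The system is ISS exactly when $G<\infty$. In that case (1.2) holds, and by linearity every ISS gain function satisfies $\gamma(s)\ge Gs$. A constant input $g$ produces the state $(I-S(t))Dg$, so $G_0\le G$.

### 2.2. The Dirichlet problem on polygons

A *simple polygon* is the interior of a simple closed polygonal curve. A corner is *reentrant* if its interior angle exceeds $\pi$. The Dirichlet Laplacian has the domain $\operatorname{dom}L=\{w\in H_0^1:\Delta w\in L^2\}$.

**Lemma 2.2** ([Gri85, Ch. 4], [Gri92, Ch. 2]). *Let $\Omega$ be a simple polygon with $m$ reentrant corners.*

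1. *For $w\in H^2\cap H_0^1$, the Hessian satisfies $\|\nabla^2w\|=\|\Delta w\|$.*
2. *The space $\operatorname{dom}L$ is the direct sum of $H^2\cap H^1_0$ and the span of $m$ functions $\eta(\rho)\rho^\mu\cos(\mu\varphi)$, one for each reentrant corner. Here $\pi/\mu$ is the interior angle, $(\rho,\varphi)$ are polar coordinates measured from the bisector, and $\eta$ is a cutoff.*

Since each $\mu$ exceeds $1/2$, we have $\operatorname{dom}L\subset W^{2,p}$ for some $p>4/3$. Hence $\partial_\nu\colon\operatorname{dom}L\to L^2(\partial\Omega)$ is compact. As usual, $D$ is defined by transposition:
$$
D^*f=-\partial_\nu L^{-1}f.\tag{2.1}
$$
By Green's formula, $D$ maps the trace of a harmonic $H^1$ function to that function.

**Lemma 2.3** ([Mak65]). *A bounded simply connected planar domain with inradius $R_\Omega$ satisfies $\omega\ge1/(4R_\Omega^2)$.*

We also use Rellich's identity [Rel40]. For $w\in\operatorname{dom}L$, $f=Lw$, and a Lipschitz vector field $F$ with Jacobian $F'$, it reads
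$$
\int_{\partial\Omega}(F\cdot\nu)(\partial_\nu w)^2=Q_F(w,f):=\int_\Omega\Big(2\nabla w\cdot F'\nabla w-(\operatorname{div}F)|\nabla w|^2-2(F\cdot\nabla w)f\Big).\tag{2.2}
$$
This is the divergence theorem for $2(F\cdot\nabla w)\nabla w-|\nabla w|^2F$. That field belongs to $W^{1,1}$ because $\nabla w\in W^{1,4/3}\subset L^4$.

### 2.3. Problem statements

The first problem asks for the best constant in (1.3) at $\alpha=0$.

**Problem 2.4.** Determine the growth of
$$
\Lambda_m=\sup\{G^2/G_0^2:\ \Omega\text{ is a simple polygon with }m\text{ reentrant corners}\}.
$$

The ratio is invariant under dilations. Angles and side lengths may degenerate, so even the finiteness of $\Lambda_m$ needs proof.

For self-adjoint $L$, the best semigroup and resolvent bounds entering [HU26, Thm. 3.7] are determined by $\omega$, once the auxiliary angles are fixed. We therefore call a function $\kappa(\alpha,\omega)$ *universal* if (1.3) holds with this constant for all finite-dimensional systems of Section 2.1.

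**Problem 2.5.** Decide whether some universal $\kappa$, with the best choice of $\alpha$, makes (1.3) accurate within a bounded factor for (1.1). Decide also whether the boundedness of $L^\alpha D$, for $\alpha=0$ or for some $\alpha>0$, characterizes ISS on general domains.

## 3. Estimation of the ISS gain from the static gain

The upper bound for Problem 2.4 is obtained in four steps. We

1. bound $G^2$ by the integral of $\|K(t)\|$, where $K(t)=D^*LS(t)D$ (Lemma 3.1),
2. prove a trace inequality with an absolute constant on a subspace of codimension $m$ (Lemma 3.3),
3. show that each missing dimension contributes at most $G_0^2$ to the integral (Lemma 3.4), and
4. eliminate $\omega$ from the result (Lemma 3.5).

The first step uses the splitting of the semigroup from [JSZ19, proof of Prop. 6].

**Lemma 3.1.** *Every system of Section 2.1 satisfies $G^2\le\int_0^\infty\|K(t)\|\,dt$.*

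*Proof.* Let $M(s)=L^{1/2}S(s/2)$. Then $\|D^*M(s)\|^2=\|K(s)\|$ and $\int_0^\infty\|M(s)y\|^2ds=\|y\|^2$. For $y\in\operatorname{dom}L$ and $\|u\|_{L^\infty}\le1$, the Cauchy–Schwarz inequality gives
$$
|\langle x(t;0,u),y\rangle|\le\int_0^\infty\|D^*M(s)\|\,\|M(s)y\|\,ds\le\Big(\int_0^\infty\|K(s)\|\,ds\Big)^{1/2}\|y\|.
$$
If the integral is finite, the state therefore lies in $X$ and obeys the stated bound. ∎

**Remark 3.2.** The lemma is exact for the example in [HU26, Sec. 5], where $\Omega=(0,1)$ and $U=\mathbb R^2$, if $U$ carries the Euclidean norm. The sine coefficients of $D(u_0,u_1)$ are $\sqrt2\,(u_0-(-1)^ku_1)/(k\pi)$. Thus $\|K(t)\|=4\sum_{k\text{ odd}}e^{-k^2\pi^2t}$, whose integral is $1/2=G_0^2$. Hence $G=1/\sqrt2$, compared with the value $0.8989$ reported there. The coefficients also show that $L^\alpha D$ is bounded only for $\alpha<1/4$, which excludes the value $\alpha=1/2$ used in that example.

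**Lemma 3.3.** *On every simple polygon, all $w\in H^2\cap H_0^1$ satisfy*
$$
\|\partial_\nu w\|^2\le2\sqrt2\,\|\nabla w\|\,\|\Delta w\|.
$$

*Proof.* On almost every horizontal line, the restriction $v$ of $w$ to each component $(a,b)$ of the intersection with $\Omega$ lies in $H^2\cap H_0^1(a,b)$. By Rolle's theorem, $v'$ has a zero, so
$$
v'(a)^2+v'(b)^2\le2\int_a^b|v'v''|.
$$
On the boundary we have $\nabla w=(\partial_\nu w)\nu$. Integrating over all horizontal lines, and likewise over all vertical lines, gives
$$
\int_{\partial\Omega}|\nu_i|^3(\partial_\nu w)^2\le2\|\partial_iw\|\,\|\partial_i^2w\|,\qquad i=1,2.
$$
Add these inequalities, and use $|\nu_1|^3+|\nu_2|^3\ge2^{-1/2}$ and Lemma 2.2(1). ∎

**Lemma 3.4.** *In the setting of Section 2.1, let $D\ne0$ be compact. Suppose that, for some $b>0$,*
$$
\|D^*f\|^2\le b\,\|L^{-1/2}f\|\,\|f\|\tag{3.1}
$$
*for all $f$ in a subspace $Y\subset X$ of codimension $m$. Then*
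$$
\int_0^\infty\|K(t)\|\,dt\le\sum_{i=1}^m\sigma_i(D)^2+\Big(\frac{15}4+\frac1e+\frac1e\log_+\frac{4b^2}{\omega G_0^4}\Big)G_0^2 .
$$

*Proof.* Set $\tau=G_0^4/(4b^2)$. For $n\ge1$, define
$$
t_n=\tau n^{-3},\qquad I_n=(t_{n+1},t_n),\qquad \Psi_n=\int_{I_n}LS(t)\,dt=S(t_{n+1})-S(t_n)\ge0.
$$

**Step 1: Large times.** The norm $\|LS(t)\|$ is at most $1/(et)$, and it equals $\omega e^{-\omega t}$ for $t\ge1/\omega$. Hence
$$
\int_\tau^\infty\|K(t)\|\,dt\le\frac1e\Big(1+\log_+\frac1{\omega\tau}\Big)G_0^2.\tag{3.2}
$$

**Step 2: Discretization in time.** For $t\in I_n$ we have $0\le K(t_n)\le K(t)$. Therefore $|I_n|\,\|K(t_n)\|\le\|D^*\Psi_nD\|$. Moreover, $\|K'(t)\|\le4e^{-2}t^{-2}G_0^2$. With $\ell_n=\log(t_n/t_{n+1})$, this yields
$$
\int_{I_n}\|K(t)-K(t_n)\|\,dt\le4e^{-2}G_0^2\,(\ell_n-1+e^{-\ell_n})\le2e^{-2}G_0^2\,\ell_n^2 .
$$
Since $\ell_n^2=9\big(\int_n^{n+1}ds/s\big)^2\le9/(n(n+1))$, we obtain
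$$
\int_0^\tau\|K(t)\|\,dt\le\sum_{n\ge1}\|D^*\Psi_n^{1/2}\|^2+18e^{-2}G_0^2.\tag{3.3}
$$

**Step 3: Counting dimensions.** Fix unit vectors $f_1,\dots,f_N\in X$, and define $V\colon\mathbb R^N\to X$ by $V\mathbf e_n=\Psi_n^{1/2}f_n$. If $z_1=\dots=z_{k-1}=0$, then for every $y\in X$
$$
\langle Vz,y\rangle^2\le\|z\|^2\sum_{n\ge k}\langle\Psi_ny,y\rangle=\|z\|^2\langle(I-S(t_k))y,y\rangle .
$$
Now $I-S(t_k)\le I$ and $I-S(t_k)\le t_kL$. It follows that $\|V\|\le1$, and that $\|L^{-1/2}Vz\|\le\sqrt{t_k}\,\|z\|$ for such $z$.

The further condition $Vz\in Y$ leaves a subspace of $\mathbb R^N$ of codimension at most $m+k-1$. By (3.1) and the min–max principle,
$$
\sigma_{m+k}(D^*V)^2\le b\sqrt{t_k}=\tfrac12G_0^2\,k^{-3/2}.
$$
For $i\le m$ we use $\sigma_i(D^*V)\le\sigma_i(D)$. Computing the Hilbert–Schmidt norm of $D^*V$ in two ways gives
$$
\sum_{n=1}^N\|D^*\Psi_n^{1/2}f_n\|^2=\sum_i\sigma_i(D^*V)^2\le\sum_{i=1}^m\sigma_i(D)^2+\tfrac12\zeta(\tfrac32)\,G_0^2 .
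$$
Take the supremum over $N$ and the vectors $f_n$. The claim follows from (3.2), (3.3), and $18e^{-2}+\frac12\zeta(\frac32)<\frac{15}4$. ∎

**Lemma 3.5.** *Every simple polygon satisfies $G_0^2\ge R_\Omega/2$, and hence $\omega G_0^4\ge1/16$.*

*Proof.* Let $\phi$ map the unit disc conformally onto $\Omega$, sending $0$ to the center of a largest inscribed disc. The Schwarz lemma gives $|\phi'(0)|\ge R_\Omega$. For $0<s<1$, define a holomorphic function $g_s$ on $\Omega$ by $g_s(\phi(z))=\phi'(sz)^{-1/2}$. It lies in $H^1(\Omega)\cap C(\overline\Omega)$. We apply the sub-mean value inequality, and then the definition of $G_0$ to the real and imaginary parts of $g_s$:
$$
\pi|\phi'(0)|\le\int_{|z|<1}\frac{|\phi'(z)|^2}{|\phi'(sz)|}=\int_\Omega|g_s|^2\le G_0^2\int_0^{2\pi}\frac{|\phi'(e^{it})|}{|\phi'(se^{it})|}\,dt .
$$
By the Schwarz–Christoffel formula, $|\phi'(z)|$ is a constant multiple of $\prod_k|1-z/z_k|^{\beta_k}$, with distinct unimodular $z_k$ and $|\beta_k|<1$. For $|z|=1$ we have $\frac12|1-z|\le|1-sz|\le2$. Dominated convergence thus shows that the last integral tends to $2\pi$ as $s\to1$. This proves the first claim, and Lemma 2.3 gives the second. ∎

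We can now state the first half of the answer to Problem 2.4.

**Theorem 3.6.** *On a simple polygon with $m$ reentrant corners, the system (1.1) satisfies*
$$
G_0^2\le G^2\le\sum_{i=1}^m\sigma_i(D)^2+7G_0^2\le(m+7)\,G_0^2 .
$$
*In particular, let $(\mathcal A_n,\mathcal B_n)$ be finite-dimensional approximations with invertible $\mathcal A_n$ and extension operators $\mathcal E_n$ into $X$. If $-\mathcal E_n\mathcal A_n^{-1}\mathcal B_n\to D$ strongly, then*
$$
\gamma(s)=\sqrt{m+7}\;\liminf_{n\to\infty}\|\mathcal E_n\mathcal A_n^{-1}\mathcal B_n\|\;s
$$
*is an ISS gain.*

*Proof.* By Lemma 2.2(2), the space $Y=L(H^2\cap H_0^1)$ has codimension $m$. Since $\|\nabla L^{-1}f\|=\|L^{-1/2}f\|$, Lemma 3.3 and (2.1) give (3.1) with $b=2\sqrt2$. Lemma 3.5 yields $4b^2/(\omega G_0^4)\le512$. Now apply Lemmas 3.1 and 3.4, noting that $\frac{15}4+(1+\log512)/e<7$. The last assertion holds because the operator norm is lower semicontinuous under strong convergence. ∎

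## 4. Lower bounds on notched triangles

We now show that each reentrant corner can contribute almost $G_0^2$ to $G^2$. A diagonal system displays the mechanism, which we then realize on a polygon.

### 4.1. Motivational example

Let $X=U=\mathbb R^n$, $D=I$, and $L=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_k=4^{k-1}\omega$. Put $t=4/\omega$. Set $u(t-s)=\mathbf e_k$ when $1<\lambda_ks<4$, and $u=0$ otherwise. These time windows are disjoint, and each component of $x(t;0,u)$ equals $e^{-1}-e^{-4}>1/3$. Thus
$$
G_0=1,\qquad G\ge\sqrt n/3.\tag{4.1}
$$
Switching between separated time scales is the idea behind Baillon's theorem [Bai80]. For (1.1), the operators $L$ and $D$ cannot be chosen independently, since both are fixed by the domain. We will use the size of a notch to select a time scale, and its opening angle to set its strength.

### 4.2. Construction and boundary estimates

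Let $T=\{\xi\in\mathbb R^2:0<\xi_2<\xi_1<1\}$. Fix $q\in(0,\frac14]$, a number $m\in\mathbb N\cup\{\infty\}$, and angles $\theta_j\in(0,\frac\pi4]$ for $1\le j\le m$. Put
$$
r_j=q^j,\qquad h_j=r_j/8,\qquad p_j=(r_j,0),\qquad a_j=(r_j/\sin\theta_j)^{1/2}.
$$
Let $N_j$ be the closed triangle with tip $(r_j,h_j)$ and base vertices $(r_j\pm h_j\tan\theta_j,0)$. The *notched triangle* is
$$
\Omega=T\setminus\bigcup_jN_j .
$$
Denote by $\Gamma_j$ the two slanted sides of $N_j$, and by $\Gamma_0$ the rest of $\partial\Omega$. The discs $B_j=\{|\xi-p_j|<2h_j\}$ are disjoint and meet $\partial T$ only in its bottom side. On $B_j$ we have $\frac34r_j<|\xi|<\frac54r_j$. Since $\Omega$ lies in $T$ and contains a fixed disc, $1\le\omega\le C$.

For finite $m$, the domain is a simple polygon with $3m+3$ vertices, whose reentrant corners are the $m$ tips. For $m=\infty$, it is a Jordan domain with boundary of finite length. In that case, multiply $w\in\operatorname{dom}L$ by a smooth cutoff vanishing near the origin. The product lies in the domain of the Dirichlet Laplacian of a triangle with finitely many notches. Hence $\partial_\nu w$ is defined away from the origin, and (2.2) holds for all Lipschitz fields that vanish near the origin. We again define $D$ by (2.1), provided that this formula gives a bounded operator.

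Our first estimate is a weighted inequality of Kondrat'ev type [Kon67], with constants that do not depend on the notches. We set $\|L^{1/2}f\|=\infty$ for $f\notin H_0^1$.

**Lemma 4.1.** *On a notched triangle, $w=L^{-1}f$ satisfies*
$$
\big\||\xi|^{-1}\nabla w\big\|\le\tfrac12\|f\|,\qquad\big\||\xi|^{-2}\nabla w\big\|\le\tfrac18\|L^{1/2}f\|.
$$

*Proof.* The domain lies in a sector of opening $\pi/4$. Poincaré's inequality in the angular variable gives
$$
\big\||\xi|^{-1}v\big\|\le\tfrac14\|\nabla v\|\qquad\text{for }v\in H_0^1(\Omega).\tag{4.2}
$$
For $k\in\{1,2\}$ and $\delta>0$, let $\psi=(|\xi|+\delta)^{-k}$ and $v=\psi w$. By (4.2), $\|w\nabla\psi\|\le\frac12\|\nabla v\|$. Testing $Lw=f$ with $\psi^2w$ yields
$$
\tfrac34\|\nabla v\|^2\le\|\nabla v\|^2-\|w\nabla\psi\|^2=\int_\Omega f\psi v\le\tfrac14\big\||\xi|^{1-k}f\big\|\,\|\nabla v\|.
$$
Hence $\|\psi\nabla w\|\le\frac32\|\nabla v\|\le\frac12\||\xi|^{1-k}f\|$. Let $\delta\to0$, and for $k=2$ apply (4.2) to $f$. ∎

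For $j\ge0$, write $D_j^*f=-\mathbf 1_{\Gamma_j}\partial_\nu L^{-1}f$. The next lemma shows that these operators are bounded. The adjoint $D_j$ is the harmonic extension of the data on $\Gamma_j$.

**Lemma 4.2.** *On a notched triangle, for $f\in X$ and $j,k\ge1$,*
$$\|D_0^*f\|^2\le C\,\|f\|\,\|L^{-1/2}f\|,\tag{4.3}$$
$$\|D_j^*f\|^2\le Ca_j^2\,\|f\|\,\min\{r_j^{-1}\|L^{-1/2}f\|,\ r_j\|L^{1/2}f\|\},\tag{4.4}$$
$$\sum_{j\ge k}\|D_j^*f\|^2\le C\sup_{j\ge k}a_j^2\ \|f\|^2,\tag{4.5}$$
$$c\,a_j\le\|D_j\|\le C\,a_j.\tag{4.6}$$

*Proof.* Let $w=L^{-1}f$.

**Step 1: The sides of $T$.** We use (2.2) with
$$
F=\chi_\delta\cdot\big((4\xi_1-3)_+,\ 4\xi_2/\xi_1-1\big),\qquad\chi_\delta=\min\{1,(|\xi|/\delta-1)_+\}.
$$
On all three sides of $T$ we have $F\cdot\nu\ge\chi_\delta$. On the notches, $\xi_1<3/4$, $\xi_2/\xi_1\le1/7$, and $\nu_2<0$, so $F\cdot\nu\ge0$. Also $|F|\le C$ and $|F'|\le C/|\xi|$ on $T$, uniformly in $\delta$. By Lemma 4.1,
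$$
\int_{\Gamma_0}\chi_\delta(\partial_\nu w)^2\le C\|\nabla w\|\Big(\big\||\xi|^{-1}\nabla w\big\|+\|f\|\Big)\le C\|L^{-1/2}f\|\,\|f\|.
$$
Letting $\delta\to0$ proves (4.3).

**Step 2: Upper bounds on the notches.** Fix a smooth function $\chi$ that equals $1$ on the closed unit disc and has compact support in the disc of radius $2$. Set
$$
F_j(\xi)=\chi\big((\xi-p_j)/h_j\big)\,(p_j-\xi).
$$
Then $F_j\cdot\nu=h_j\sin\theta_j$ on $\Gamma_j$, and $F_j\cdot\nu=0$ on the rest of $\partial\Omega$. Therefore
$$
h_j\sin\theta_j\,\|D_j^*f\|^2=Q_{F_j}(w,f).\tag{4.7}
$$
Put $E_j=\||\xi|^{-1}\nabla w\|_{L^2(\Omega\cap B_j)}$. From $|F_j|\le Cr_j$ and $|F_j'|\le C$ we obtain
$$
\|D_j^*f\|^2\le Ca_j^2\,E_j\big(E_j+\|f\|_{L^2(\Omega\cap B_j)}\big).
$$
The discs are disjoint, so Lemma 4.1 gives $\sum_jE_j^2\le\|f\|^2$. This proves (4.5) and the upper bound in (4.6). Furthermore, $E_j\le Cr_j^{-1}\|\nabla w\|=Cr_j^{-1}\|L^{-1/2}f\|$, and Lemma 4.1 gives $E_j\le Cr_j\|L^{1/2}f\|$. This proves (4.4).

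**Step 3: The lower bound.** Let $\mu=\pi/(2\pi-2\theta_j)\in(\frac12,\frac23]$. Fix a smooth function $\eta$ with $\eta=1$ on $[0,\frac14]$ and $\eta=0$ on $[\frac12,\infty)$. In polar coordinates about the tip of $N_j$, with $\varphi$ measured from the upward vertical, set
$$
v=\eta(\rho/h_j)\,(\rho/h_j)^\mu\cos(\mu\varphi).
$$
Then $v\in\operatorname{dom}L$. It is harmonic for $\rho<h_j/4$, so scaling gives $\|Lv\|\le C/h_j$. Since $2\mu-1=\theta_j/(\pi-\theta_j)$,
$$
\|D_j^*Lv\|^2\ge\frac{2\mu^2}{h_j}\int_0^{1/4}s^{2\mu-2}\,ds\ge\frac c{h_j\theta_j}.
$$
Thus $\|D_j\|^2\ge ch_j/\theta_j\ge ca_j^2$. ∎

By (4.3) and (4.5), the operator $D$ is bounded whenever $(a_j)$ is, and
$$
G_0\le C\big(1+\sup_ja_j\big).\tag{4.8}
$$

### 4.3. Separation of the time scales

For $j\ge1$, let $\Pi_j$ be the spectral projection of $L$ for the interval $[qr_j^{-2},q^{-1}r_j^{-2})$. Further, set
$$
J_j=(qr_j^2,\,q^{-1}r_j^2),\qquad\Phi_j=\int_{J_j}LS(s)\,ds=S(qr_j^2)-S(r_j^2/q).
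$$
The projections $\Pi_j$ are mutually orthogonal, and the windows $J_j$ are disjoint subsets of $(0,1)$.

**Lemma 4.3.** *There is an absolute constant $C_*$ with the following property. Let $(a_j)$ be bounded and $\varepsilon:=C_*q^{1/4}\le1$. Then $\|(I-\Pi_j)D_j\|\le\varepsilon\|D_j\|$ for $j\ge1$, and*
$$
G^2\ge(1-\varepsilon)^2\sum_{j\ge1}\|D_j\|^2.\tag{4.9}
$$
*If $m$ is finite, then also*
$$
G_0\le C+(1+m\varepsilon)\max_{j\ge1}\|D_j\|.\tag{4.10}
$$

*Proof.* For a unit vector $y$, split $(I-\Pi_j)y$ into its spectral parts below and above the interval. Likewise, write
$$
(I-\Phi_j)y=S(r_j^2/q)y+(I-S(qr_j^2))y.
$$
Each of these four pieces $f$ has norm at most $1$, and for each of them the minimum in (4.4) is at most $q^{1/2}$. For the last two, this follows from $\sqrt s\,e^{-s}\le1$ and $1-e^{-s}\le\sqrt s$. By (4.4), (4.6), and duality, there is an absolute $C_*$ such that
$$
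\|(I-\Pi_j)D_j\|\le\varepsilon\|D_j\|,\qquad\|(I-\Phi_j)D_j\|\le\varepsilon\|D_j\|.
$$

Choose finitely many unit vectors $g_j\in L^2(\Gamma_j)$ and signs $s_j\in\{\pm1\}$. Let $u(1-s)=s_jg_j$ for $s\in J_j$, and $u=0$ otherwise. Then $\|u\|_{L^\infty}=1$ and
$$
x(1;0,u)=\sum_js_j\Phi_jD_jg_j .
$$
Averaging the squared norm over the signs gives $G^2\ge\sum_j\|\Phi_jD_jg_j\|^2$. Taking suprema proves (4.9).

For finite $m$, decompose
$$
D=D_0+\sum_{j=1}^m\Pi_jD_j+\sum_{j=1}^m(I-\Pi_j)D_j.
$$
The operators $\Pi_jD_j$ act on orthogonal subspaces of $U$ and have orthogonal ranges. Their sum thus has norm at most $\max_j\|D_j\|$. Together with (4.3), this proves (4.10). ∎

It remains to give all notches the same strength. The constants in (4.6) are too crude for this, so we return to the identity (4.7).

**Theorem 4.4.** *For every integer $m\ge1$,*
$$
m\le\Lambda_m\le m+7 .
$$
*The lower bound holds already for notched triangles with $m$ notches.*

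*Proof.* The upper bound is Theorem 3.6. Fix $q$ with $\varepsilon<1$, and write $\Omega_\theta$ for the notched triangle with angles $\theta=(\theta_1,\dots,\theta_m)$.

**Step 1: Closing the notches.** Let $\Omega_0$ be $T$ without the segments $\{r_j\}\times[0,h_j]$. Equip $H_0^1(T)$ with the Dirichlet inner product, and let $R_\theta$ be the orthogonal projection onto $H_0^1(\Omega_\theta)$. We have $\Omega_\theta\subset\Omega_0$, and each compact subset of $\Omega_0$ lies in $\Omega_\theta$ for small $\theta$. Hence $R_\theta\to R_0$ strongly as $\theta\to0$ in $\mathbb R^m$.

The solution operator $W\colon L^2(T)\to H_0^1(T)$ of the Poisson problem on $T$ is compact. Therefore $R_\theta W\to R_0W$ in operator norm. Moreover, $R_\theta Wf$ is the solution of the Poisson problem on $\Omega_\theta$, extended by zero. By (4.7),
$$
d_j(\theta):=h_j\sin\theta_j\,\|D_j\|^2=\sup_{\|f\|_{L^2(T)}\le1}Q_{F_j}(R_\theta Wf,f),
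$$
where the integral in $Q_{F_j}$ may be taken over $T$. The field $F_j$ does not depend on $\theta$. Consequently $d_j(\theta)$ has a limit $d_j$ as $\theta\to0$, and (4.6) shows that $d_j\ge ch_jr_j>0$.

**Step 2: Choice of the angles.** For small $\delta>0$, choose $\sin\theta_j=\delta d_j/h_j$. Then
$$
\delta\|D_j\|^2=d_j(\theta)/d_j\longrightarrow1\qquad(\delta\to0)
$$
for every $j=1,\dots,m$. From (4.9) and (4.10) we obtain
$$
\Lambda_m\ge\liminf_{\delta\to0}\frac{G^2}{G_0^2}\ge m\,\frac{(1-\varepsilon)^2}{(1+m\varepsilon)^2}.
$$
Letting $q\to0$ completes the proof. ∎

**Remark 4.5.** These examples fit the framework of [HU26, Problem 2.18]. Let $\mathcal P_n$ be the orthogonal projection onto the span of the first $n$ eigenfunctions of $L$. Consider the *modal truncations* $\mathcal A_n=-L|_{\operatorname{im}\mathcal P_n}$ and $\mathcal B_n=L\mathcal P_nD$. They are self-adjoint, their semigroups converge, and their resolvents converge in norm uniformly outside each sector around the spectrum. Thus assumptions (A1)–(A4) of that paper hold, as does (A5) with $\alpha=0$. A dilation normalizes $\omega=1$. Hence [HU26, Thm. 3.7] has no version for $\alpha=0$ whose constant depends only on semigroup and resolvent bounds, even for the heat equation on polygons.

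## 5. Limits of fractional power estimates

We turn to Problem 2.5. Fix an absolute $q_0\le\frac14$ with $C_*q_0^{1/4}\le\frac12$. For $q\le q_0$ and bounded $(a_j)$, Lemma 4.3 and (4.6) give $\|\Pi_jD_j\|\ge ca_j$. Consequently,
$$
\|L^\alpha D\|\ge\|L^\alpha\Pi_jD_j\|\ge c\,a_j\,q^{-(2j-1)\alpha}\qquad(j\ge1),\tag{5.1}
$$
where the left side is infinite if $D$ does not map boundedly into $\operatorname{dom}L^\alpha$.

**Theorem 5.1.** *For $q\le q_0$, consider the hexagon of Section 4.2 with $m=1$ and $\sin\theta_1=q$. Every universal $\kappa$ satisfies*
$$
\inf_{0<\alpha<1}\kappa(\alpha,\omega)\,\|L^\alpha D\|\ge c\sqrt{\log(1/q)}\;G .
$$

*Proof.* Take $n=\lceil1/\alpha\rceil$ in the diagonal system of Section 4.1. Its fractional power norm is at most $4\omega^\alpha$, so (4.1) forces
$$
\kappa(\alpha,\omega)\ge\tfrac1{12}\,\alpha^{-1/2}\omega^{-\alpha}.
$$
On the hexagon, $a_1=1$ and $\omega\le C$. Theorem 3.6 and (4.8) give $G\le C$, while (5.1) gives $\|L^\alpha D\|\ge cq^{-\alpha}$. With $s=\alpha\log(1/q)$, we conclude that
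$$
\kappa(\alpha,\omega)\|L^\alpha D\|\ge c\,\alpha^{-1/2}q^{-\alpha}=c\sqrt{\log(1/q)}\;\frac{e^s}{\sqrt s}\ge c\sqrt{\log(1/q)}\;G.\qquad∎
$$

On the same hexagons, the bound of Theorem 3.6 exceeds $G$ by a factor of at most $\sqrt8$.

With infinitely many notches, we obtain heat equations that behave like the abstract examples in [Bai80] and [JNPS18, Ex. 5.2].

**Theorem 5.2.** *Consider the rectifiable Jordan domain of Section 4.2 with $m=\infty$, $q=q_0$, and bounded $(a_j)$. Then $D$ is bounded and*
$$
c\sum_{j\ge1}a_j^2\le G^2\le C\Big(1+\sum_{j\ge1}a_j^2\Big).
$$
*In particular:*

1. *For $\sin\theta_j=jq^j$, the operator $D$ is compact, but (1.1) is not ISS. The modal truncations satisfy $\|\mathcal A_n^{-1}\mathcal B_n+D\|\to0$, and their optimal gains tend to infinity.*
2. *For $\sin\theta_j=j^2q^j$, the system is ISS, but $L^\alpha D$ is unbounded for every $\alpha>0$.*

*Proof.* Boundedness is (4.8), and the lower bound follows from (4.6) and (4.9). For a unit vector $y$, the vector $f=L^{1/2}S(t/2)y$ satisfies
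$$
\|f\|\le t^{-1/2},\qquad\|L^{-1/2}f\|\le e^{-t/2},\qquad\|L^{1/2}f\|\le t^{-1}.
$$
Hence (4.3) and (4.4) give
$$
\|K(t)\|\le Ct^{-1/2}e^{-t/2}+C\sum_{j\ge1}a_j^2\min\{r_j^{-1}t^{-1/2},\ r_jt^{-3/2}\}.
$$
Each minimum has integral $4$ over $(0,\infty)$, so Lemma 3.1 yields the upper bound.

Both choices of angles are permitted, since $j^2q^j\le\frac14$. In case 1 we have $a_j=j^{-1/2}$, so $G=\infty$. Each $D_j$ is compact by (4.3), (4.4), and the compactness of $L^{-1/2}$. By (4.5), the series $\sum_jD_j$ converges to $D$ in norm. Thus $D$ is compact and $\mathcal P_nD\to D$ in norm. The states of the truncated systems are $\mathcal P_nx(t;0,u)$, so the step inputs from Lemma 4.3 show that their gains diverge.

In case 2 we have $a_j=1/j$. Then $G<\infty$, while the right side of (5.1) is unbounded in $j$ for each $\alpha>0$. ∎

## 6. Discussion

For the heat equation on simple polygons, the fractional power in the gain of [HU26] can be removed. The best constant at $\alpha=0$, for $m$ reentrant corners, is $\sqrt m+O(m^{-1/2})$. The resulting bound is accurate within a factor that depends only on $m$. No universal bound with $\alpha>0$ has this property, even for $m=1$.

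Several questions remain open. We have not determined $\Lambda_m-m$, and the constant $7$ is not optimized. Simple connectivity enters through Lemma 3.5, and a substitute for that lemma would extend the result to polygons with holes. In three dimensions, a reentrant edge carries infinitely many singular functions, so the dimension count in Lemma 3.4 would have to be replaced.

Finally, as in [HU26], the computable gain in Theorem 3.6 is a limit over discretizations. Certifying it on a fixed mesh requires a guaranteed upper bound for $G_0$. This is a stationary problem, although finite element convergence for $L^2$ boundary data becomes slow when an interior angle approaches $2\pi$ [ANP16].
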